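# GEOMETRY, BOTTLENECKS AND GRAPHICAL MODELS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

We calculate the dimension of the unidentifiable space of a hierarchical log-linear model with any generating class and any set of hidden variables. The numbers of states must be large, and either powers of one large integer or well separated from each other. We show that there are only two sources of unidentifiability, called bottlenecks and bonds, and count the contribution of each. The resulting formula extends that of Settimi and Smith from trees to all undirected graphical models, with cliques of any size. For directed acyclic graphs we obtain the leading term of the model dimension and a graphical condition for local identifiability. The condition is also necessary when all nonroot nodes have the same number of parents.

*AMS subject classifications.* Primary 62H22; secondary 62H17, 62R01.

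*Key words and phrases.* Hidden variables, hierarchical models, Bayesian networks, model dimension, identifiability.

## 1. Introduction.

When some variables of a graphical model are never observed, a continuum of parameter values may give the same manifest distribution. The dimension of this continuum counts the functions of the parameters on which no sample is informative. It also determines the degrees of freedom used in model selection [Geiger, Heckerman and Meek (1996)].

Settimi and Smith [(2000), Theorem 3.5] found this dimension for binary trees. Two parameters are lost for each hidden node on no path between manifest nodes, and two for each remaining hidden node with two neighbors. They left open the extension to other graphs and to nonbinary variables.

Trees are now well understood. Zwiernik and Smith (2012) describe the fibers of binary tree models. Zhang and Kočka (2004) reduce the dimension problem for nonbinary trees to that for latent class models, and Kočka and Zhang (2005) give a similar decomposition for polytrees.

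For graphs with cycles the results known to us require special structure. Kruskal's theorem applies when hidden variables separate the observations into three blocks [Allman, Matias and Rhodes (2009)]. Stanghellini and Vantaggi (2013) treat undirected graphs with one binary hidden node, and Allman, Rhodes, Stanghellini and Valtorta (2015) treat small directed graphs. Montúfar and Morton (2017) study Kronecker product models, including restricted Boltzmann machines. Evans (2018) finds the dimension of margins of Bayesian networks whose hidden state spaces are unrestricted.

The closest work concerns tensor networks, in which every hidden variable belongs to exactly two factors and every manifest variable to one. Bernardi, De Lazzari and Gesmundo (2023) bound their dimension by counting changes of basis on the hidden variables. They prove equality when each factor has a manifest variable with at least as many states as its hidden variables have jointly. Further families are analyzed by Bernardi and Gesmundo (2026) and Cheng (2026).

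In this paper we restrict the numbers of states instead of the graph. This gives an exact formula for every hierarchical model, whatever the order of its interactions and however far its hidden variables lie from the manifest ones.

In Section 2 we define bottlenecks and bonds. In Section 3 we prove the formula (Theorem 3.4) and show that, for a class of models containing all trees, it holds for binary variables too. In Section 4 we turn to directed graphs. The longer proofs are in the Appendix.

## 2. Hierarchical models with hidden variables.

### 2.1. *The unidentifiable space.*

Let $V$ be a set of $N$ nodes, divided into a nonempty set $\mathcal X$ of manifest nodes and a set $\mathcal H$ of hidden nodes. Node $v$ has $r_v\ge2$ states, and we write $r(A)=\prod_{v\in A}r_v$, with $r(\varnothing)=1$.

A *generating class* $\mathcal C$ is a family of pairwise incomparable sets, called *generators*, whose union is $V$. Its hierarchical model consists of the positive distributions proportional to

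$$W(x)=\prod_{C\in\mathcal C}M_C(x_C).$$

The maximal cliques of a graph give its undirected graphical model [Lauritzen (1996), Chapter 4].

Let $F(S)$ be the space of complex functions depending only on $x_S$, and let $\mathcal U=\sum_{C\in\mathcal C}F(C)$. Then

$$u(\mathcal C):=\dim\mathcal U=\sum_A\prod_{v\in A}(r_v-1),$$

where $A$ runs over the sets contained in some generator. The model has $u(\mathcal C)-1$ free parameters. Let $d(\mathcal C)$ be the dimension of its set of manifest margins. At generic parameter values the *unidentifiable space* has dimension

$$\delta(\mathcal C)=u(\mathcal C)-1-d(\mathcal C).$$

For arrays $M=(M_C)$ define

$$(\Phi_Mf)(x_{\mathcal X})=r(\mathcal H)^{-1/2}\sum_{x_{\mathcal H}}W(x)f(x).$$

Up to a constant, the restriction of $\Phi_M$ to $\mathcal U$ is the derivative of the table $\sum_{x_{\mathcal H}}W$ with respect to $\log W$. Its generic rank is therefore $d(\mathcal C)+1$. Its minors are polynomials in $M$, so

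$$\delta(\mathcal C)=\min_M\dim\ker(\Phi_M|_{\mathcal U}),\tag{2.1}$$

where $M$ may range over all *complex* arrays, and the minimum is attained generically. Likewise $d(\mathcal C)+1$ is the dimension of the set of complex tables $\sum_{x_{\mathcal H}}W$.

### 2.2. *Bottlenecks and bonds.*

Let $\Gamma(Y)$ be the union of the generators that meet $Y$. For $S\subseteq V$ and $Y\subseteq\mathcal H$ put

$$\rho(S,Y)=\frac{r(\Gamma(Y)\setminus S)}{r(Y)}.$$

Then $\rho(S,\varnothing)=1$ and

$$r\big((S\cup\Gamma(Y))\setminus Y\big)=r(S)\,\rho(S,Y).\tag{2.2}$$

DEFINITION 2.1. A *bottleneck* is a pair $(C,Y)$ in which $C$ is a generator and $Y$ is minimal among the nonempty sets of hidden nodes with $\rho(C,Y)\le1$. To *eliminate* it, delete the nodes in $Y$ and the generators meeting $Y$, add the set $(C\cup\Gamma(Y))\setminus Y$, and retain only the maximal sets. A *core* $\mathcal C^*$ is any class obtained by eliminating bottlenecks until none is left.

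By (2.2), elimination never increases $\max_C r(C)$.

DEFINITION 2.2. The *bond* $B(S,S')$ of two sets of nodes consists of the hidden $v\in S\cap S'$ such that every generator containing $v$ is a subset of $S$ or of $S'$.

Thus the bond of two distinct generators consists of the hidden nodes that lie in both and in no other generator.

## 3. A formula for the dimension of the unidentifiable space.

### 3.1. *Large state spaces.*

Let $R=\max_{C\in\mathcal C}r(C)$ and

$$\Lambda=\min_{q=1,2,\ldots}(10q)^{8N}R^{1/q}.$$

The numbers $N$, $R$ and $\Lambda$ always refer to the original model. We shall assume one of two conditions.

**(A)** Every $r_v$ is a power of one integer $\kappa\ge\Lambda$.

**(B)** For any two distinct sets $A,A'\subseteq V$, the numbers $r(A)$ and $r(A')$ differ by a factor of at least $\Lambda$.

Suppose all variables have $\kappa$ states and no generator has more than $w$ nodes. Taking $q=2w$ shows that (A) holds for every $\kappa\ge(20w)^{16N}$. In general $\Lambda\le2(10\lceil\log_2R\rceil)^{8N}$. Hence, for almost every choice of exponents $a_v>0$, condition (B) holds for $r_v=\lceil t^{a_v}\rceil$ and all large $t$.

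Our first lemma allows us to pass to a core.

LEMMA 3.1. *Suppose that* (B) *holds, or that all $r_v$ are powers of one integer $\kappa\ge2$. Then eliminating a bottleneck does not change $d$.*

For the proof, see the Appendix.

The next lemma is the main step. We state it for an arbitrary family of sets because it will be used twice.

LEMMA 3.2. *Consider a generating class on at most $2N$ nodes, each having at least $\Lambda$ states. Let $\mathcal S$ be a family of sets of nodes with $r(S)\le R$ and $\rho(S,Y)\ge\Lambda$ for all $S\in\mathcal S$ and all nonempty sets $Y$ of hidden nodes. For generic $M$, the kernel of $\Phi_M$ on $\sum_{S\in\mathcal S}F(S)$ has dimension at most*

$$\beta(\mathcal S):=\sum_{\{S,S'\}}r(S\cap S')\,\big[r(B(S,S'))-1\big],$$

*where the sum is over unordered pairs of distinct members of $\mathcal S$.*

LEMMA 3.3. *Under* (A) *or* (B), *every core satisfies $\delta(\mathcal C^*)\ge\beta(\mathcal C^*)$.*

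For the proofs, see the Appendix.

THEOREM 3.4. *Let $\mathcal C$ be any generating class, with any set of hidden nodes, and let $\mathcal C^*$ be a core. Under* (A) *or* (B),

$$\delta(\mathcal C)=u(\mathcal C)-u(\mathcal C^*)+\sum_{\{C,C'\}}r(C\cap C')\,\big[r(B(C,C'))-1\big].\tag{3.1}$$

*The sum is over unordered pairs of distinct generators of $\mathcal C^*$, and the bonds are taken in $\mathcal C^*$. Equivalently, $d(\mathcal C)=u(\mathcal C^*)-1-\beta(\mathcal C^*)$.*

PROOF. Lemma 3.1 gives $d(\mathcal C)=d(\mathcal C^*)$. In a core $\rho(C,Y)>1$ for every generator $C$ and nonempty hidden set $Y$. Either condition then gives $\rho(C,Y)\ge\Lambda$, as well as $r_v\ge\Lambda$. By (2.1) and Lemma 3.2 with $\mathcal S=\mathcal C^*$, we have $\delta(\mathcal C^*)\le\beta(\mathcal C^*)$. Lemma 3.3 gives equality. □

COROLLARY 3.5. *Under* (A) *or* (B), *$\delta(\mathcal C)=0$ if and only if*

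(i) *$r(\Gamma(Y)\setminus C)>r(Y)$ for every generator $C$ and every nonempty $Y\subseteq\mathcal H$, and*

(ii) *every hidden node lies in at least three generators.*

PROOF. If (i) holds, then $\mathcal C$ is its own core and no hidden node lies in just one generator. So (3.1) vanishes exactly when (ii) holds.

If (i) fails, take a bottleneck $(C,Y)$. Let $\mathcal U'$ be the sum of $F(C)$ and the spaces $F(C')$ for generators $C'$ meeting $Y$. On $\mathcal U'$ the map $\Phi_M$ factors through tables on $(C\cup\Gamma(Y))\setminus Y$, so its rank is at most $r(C)\rho(C,Y)$. If a generator other than $C$ meets $Y$, then $\dim\mathcal U'>r(C)$. Otherwise $\rho(C,Y)<1$. In both cases the kernel is nonzero. □

EXAMPLE (A ring of cliques with a hidden hub). Let $n\ge4$ and take the graph with cliques $\{H_0,H_i,H_{i+1},X_i\}$, $1\le i\le n$, where $H_{n+1}=H_1$. Only the $X_i$ are manifest, and all nodes have $\kappa$ states with $\kappa$ large.

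A nonempty hidden set $Y$ without $H_0$ has $|\Gamma(Y)\setminus C|>|Y|$. If $H_0\in Y$, then $|\Gamma(Y)\setminus C|=2n-3$ while $|Y|\le n+1$. For $n=4$ all the hidden nodes are therefore eliminated together, and $d=\kappa^4-1$. For $n\ge5$ there is no bottleneck. The $n$ bonds $\{H_i\}$ then give $\delta=n\kappa^2(\kappa-1)$, although every hidden node has at least five neighbors.

REMARK. A threshold exponential in $N$ cannot be avoided. Take $N=2w\ge4$ nodes with $\kappa$ states each, of which $w+1$ are manifest, and let all $w$-sets be generators. Conditions (i) and (ii) hold. However, $\delta=0$ requires $\binom{2w}{w}(\kappa-1)^w\le\kappa^{w+1}$, and hence $\kappa\ge2^{N/2}/(N+1)$.

### 3.2. *Small state spaces and trees.*

For some models no threshold is needed. The proof below uses the quadratic characters of graph codes [Schlingemann and Werner (2001)].

THEOREM 3.6. *Let all nodes have $\kappa\ge2$ states. Suppose there is a graph on the nodes of $\mathcal C^*$, each edge lying in a generator, with the following property: for every nonempty hidden set $Y$, the nodes having exactly one neighbor in $Y$ cannot be covered by two generators of $\mathcal C^*$. Then* (3.1) *holds, and all its bonds are empty.*

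PROOF. Taking $Y$ to be a single node shows that the bonds are empty. By Lemma 3.1 it remains to prove $\delta(\mathcal C^*)=0$.

Identify the states with $\mathbb Z/\kappa$, and put $\psi(t)=e^{2\pi it/\kappa}$ and $W(x)=\prod_{uv}\psi(x_ux_v)$, the product being over the edges. If $J$ is the adjacency matrix, then $W(x+y)=W(x)W(y)\psi(x\cdot Jy)$. The characters $\chi_a(x)=\psi(a\cdot x)$ with $a$ supported in a generator form a basis of $\mathcal U$. With inner products given by averaging,

$$\langle\Phi_M\chi_a,\Phi_M\chi_b\rangle=\sum_{y:\ y_{\mathcal X}=0,\ Jy=a-b}W(y)\chi_b(y).$$

If $y\ne0$, then $Jy$ is nonzero at every node with exactly one neighbor in the support of $y$. So $Jy\ne a-b$. The images of the characters are therefore orthonormal, and (2.1) applies. □

In a tree, a hidden node with one or two neighbors forms a bottleneck with an incident edge. Its elimination leaves a tree and lowers $u$ by $\kappa(\kappa-1)$. Suppose that after $k$ such steps every hidden node has at least three neighbors.

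Each nonempty hidden set $Y$ then has three pairwise nonadjacent nodes outside it with exactly one neighbor in $Y$. This is clear if $|Y|=1$. Otherwise each leaf of the subtree spanned by $Y$ supplies two such nodes. The remaining tree is thus a core satisfying Theorem 3.6, and

$$\delta=k\,\kappa(\kappa-1).$$

For $\kappa=2$ this is the formula of Settimi and Smith at generic distributions, with neighbors counted after the unbounded hidden nodes have been deleted.

## 4. Some results on directed graphical models.

Let $\mathcal G$ be a directed acyclic graph on $V$. We assume that every hidden node has a manifest descendant, since the other hidden nodes do not affect the manifest margin. The *family* of a node consists of the node and its parents. Let $\mathcal C_{\mathcal G}$ be the class of maximal families.

Write $d(\mathcal G)$ for the dimension of the set of manifest margins of the Bayesian network. Let $\delta(\mathcal G)$ be its number of free conditional probabilities minus $d(\mathcal G)$.

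If the parents of every node are pairwise adjacent, the network coincides with the hierarchical model of $\mathcal C_{\mathcal G}$ [Lauritzen (1996), Chapter 3], and Theorem 3.4 applies directly. In general it is a submodel, but the leading term of the dimension is unchanged.

THEOREM 4.1. *Let all nodes have $\kappa$ states. Suppose the largest generators of a core of $\mathcal C_{\mathcal G}$ have $s$ nodes, and that there are $m$ of them. Then, as $\kappa\to\infty$,*

$$d(\mathcal G)=m\kappa^s+O(\kappa^{s-1}).$$

PROOF. The eliminations do not depend on $\kappa$. For large $\kappa$, Theorem 3.4 therefore expresses $d(\mathcal C_{\mathcal G})$ as a polynomial $P(\kappa)$. A nonempty bond $B$ of generators $C,C'$ of the core has $\rho(C',B)>1$, so $|C\cap C'|+|B|<|C|$. The leading term of $P$ is thus $m\kappa^s$. Clearly $d(\mathcal G)\le P(\kappa)$.

Now let each node take its last state with probability one whenever one of its parents does. Choose the conditional probabilities that involve no last state to be small and positive, but otherwise arbitrary. If no manifest node is in its last state, then no hidden node is. That part of the manifest table is therefore an unnormalized margin of the hierarchical model with $\kappa-1$ states, with arbitrary small positive factors. Hence $d(\mathcal G)\ge P(\kappa-1)+1$. □

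THEOREM 4.2. *Suppose that $\mathcal C_{\mathcal G}$ satisfies* (A) *or* (B).

(a) *If $\mathcal C_{\mathcal G}$ satisfies* (i) *and* (ii) *of Corollary* 3.5, *then $\delta(\mathcal G)=0$.*

(b) *The converse holds if all nodes have the same number of states and all nonroot nodes have the same number of parents.*

For the proof, see the Appendix.

Directed trees are the case of one parent in (b).

## 5. Discussion.

Our results concern generic parameter values, and the threshold $\Lambda$ has not been optimized. Removing (A) and (B) altogether would require the dimensions of all latent class models, the subject of a conjecture of Abo, Ottaviani and Peterson (2009). We have not determined the lower order terms of $d(\mathcal G)$ for a general directed graph. Nor have we counted the aliases: when $\delta=0$ a generic fiber is finite, but we do not claim that it consists only of relabelings of the hidden states.

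## APPENDIX

### A. Proofs of lemmas and theorems.

PROOF OF LEMMA 3.1. Let $(C,Y)$ be the bottleneck and put $S=(C\cup\Gamma(Y))\setminus Y$. We show that the two classes give the same set of complex tables. Multiplying the factors on $C$ and on the generators meeting $Y$, and summing over $x_Y$, gives a function of $x_S$. It suffices to show that every function of $x_S$ arises in this way. We do so by routing digits along disjoint paths, an idea used for tensor networks by Cui et al. (2016).

Put $P=\Gamma(Y)\setminus C$. For nonempty $Z\subseteq P$, the set $Y'=Y\setminus\Gamma(Z)$ is a proper subset of $Y$, and $\Gamma(Y')$ avoids $Z$. By the minimality of $Y$,

$$1\le\rho(C,Y')\le\rho(C,Y)\,\frac{r(Y\cap\Gamma(Z))}{r(Z)}.$$

Therefore

$$r(Y\cap\Gamma(Z))\ge r(Z).\tag{A.1}$$

Take the base $t=\kappa$ if the $r_v$ are powers of $\kappa$, and $t=2$ under (B). For $v\in Y$, identify some of its states with all the strings of $\lfloor\log_tr_v\rfloor$ digits. For $v\in P\setminus Y$, encode its states injectively by strings of $\lceil\log_tr_v\rceil$ digits.

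The nodes of $Y\cap\Gamma(Z)$ have at least as many digit positions as those of $Z$. For powers of $\kappa$ this is (A.1). Under (B), either the two sets coincide, or the two sides of (A.1) differ by a factor of at least $\Lambda\ge2^N$, which absorbs the rounding.

By Hall's marriage theorem there is an injection $\mu$ from the digit positions of $P$ to those of $Y$ such that each position and its image belong to nodes of a common generator. Start at a position of $P\setminus Y=S\setminus C$ and iterate $\mu$. The starting position is not in the image of $\mu$, so the chain never repeats and ends at a position of $Y\cap C$. Different chains are disjoint.

Using zero-one factors on the generators meeting $Y$, require that the nodes of $Y$ take coded states, that consecutive digits in each chain agree, and that all other digits of $Y$ vanish. For each $x_S$ exactly one $x_Y$ meets these requirements, and the resulting $x_C$ determines $x_S$. A further factor on $C$ now produces any function of $x_S$. □

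The remaining proofs use a bound on random matrices. It is a weighted version of the separator bound for graph matrices [Ahn, Medarametla and Potechin (2016)]. The moment calculation follows that for random tensor networks [Hayden et al. (2016), Hastings (2017)].

Consider a hypergraph on a set $U$, in which node $u$ has at most $r_u$ states. Each hyperedge $e$ carries an array $Z_e$, all entries being independent and uniform on the unit circle. For $U_1,U_2\subseteq U$ define the matrix

$$\Psi(a,b)=\sum_{z:\ z_{U_1}=a,\ z_{U_2}=b}\ \prod_eZ_e(z_e).$$

Let $I$ be the set of nodes outside $U_1\cup U_2$ that lie in no hyperedge. A *cut* is a partition $(L_1,K,L_2)$ of $U$ such that $U_i\subseteq L_i\cup K$ for $i=1,2$ and no hyperedge meets both $L_1$ and $L_2$. Let $\sigma$ be the least value of $r(K)$ over all cuts. Note that $\sigma\le r(U_2)$.

LEMMA A.1. *For every integer $q\ge1$, the operator norm of $\Psi$ satisfies*

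$$\mathbb E\|\Psi\|\le q^{|U|}\,\sigma^{1/(2q)}\left(\frac{r(U)\,r(I)}{\sigma}\right)^{1/2}.$$

PROOF. Expand $\operatorname{tr}(\Psi\Psi^*)^q$ as a sum over configurations $z^1,\ldots,z^q,y^1,\ldots,y^q$. Say that a permutation $\pi$ of $\{1,\ldots,q\}$ *fits* $u$ if $y_u^j=z_u^{\pi(j)}$ for all $j$. In the trace, a fixed $q$-cycle $\gamma$ fits the nodes of $U_1$ and the identity fits those of $U_2$. A term has expectation one if each hyperedge $e$ has a permutation $\pi_e$ fitting all its nodes. Otherwise its expectation is zero.

In a contributing term, the $2q$ values at a node $u\notin I$ fall into $b_u\le q$ classes of equal values. There are at most $q^{2q|U|}$ choices for these partitions. Fix them, and choose the $\pi_e$, which can be done from the partitions alone.

Attach to $u$ the permutations $\pi_e$ with $u\in e$, together with $\gamma$ if $u\in U_1$ and the identity if $u\in U_2$. Let $h(\pi)$ be $q$ minus the number of cycles of $\pi$, which is its length as a product of transpositions. If $\pi$ and $\pi'$ fit $u$, then $j\mapsto z_u^j$ is constant on the cycles of $\pi'\pi^{-1}$. Hence

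$$b_u\le q-|h(\pi)-h(\pi')|.$$

For $1\le t\le q-1$, put a node $u\notin I$ in $L_1$ if all its attached permutations have $h\ge t$, in $L_2$ if all have $h<t$, and in $K_t$ otherwise. Put $I$ in $L_2$. This defines a cut, and $u$ lies in at most $q-b_u$ of the sets $K_t$. The number of terms with the given partitions is thus at most

$$r(I)^{2q}\prod_{u\notin I}r_u^{b_u}\le\frac{r(I)^q\,r(U)^q}{\prod_tr(K_t)}\le\sigma\left(\frac{r(U)\,r(I)}{\sigma}\right)^q.$$

The result follows from $(\mathbb E\|\Psi\|)^{2q}\le\mathbb E\operatorname{tr}(\Psi\Psi^*)^q$. □

From now on $q$ attains the minimum defining $\Lambda$, and $\varepsilon=10^{-4N}$. If $|U|\le4N$ and $r(U_2)\le R$, the lemma gives

$$\mathbb E\|\Psi\|\le\varepsilon\,\big(\Lambda\,r(U)\,r(I)/\sigma\big)^{1/2}.\tag{A.2}$$

PROOF OF LEMMA 3.2. It is enough to find one complex $M$ for which the bound holds. Choose all entries of $M$ independently and uniformly on the unit circle. With inner products given by averaging,

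$$\langle\Phi_Mf,\Phi_Mg\rangle=\sum_{D\subseteq\mathcal H}Q_D(f,g),\qquad Q_D(f,g)=\frac1{r(V)}\sum_{x,y}\overline{W(x)f(x)}\,W(y)g(y),$$

where the last sum is over the pairs $x,y$ that differ exactly on $D$. Since $|W|=1$, we have $Q_\varnothing(f,g)=\langle f,g\rangle$.

Fix $S_1,S_2\in\mathcal S$, possibly equal, and a set $D\not\subseteq B(S_1,S_2)$. We first show that $Q_D$ is small on $F(S_1)\times F(S_2)$. Note that $B(S,S)$ is empty for $S\in\mathcal S$, because $\rho(S,\{v\})>1$ for every hidden $v$.

*Step 1: reduction to Lemma A.1.* Color the states of each node of $D$ red or blue by independent fair coins. Then $Q_D$ is $4^{|D|}$ times the average, over colorings, of the same sum restricted to $x_v$ red and $y_v$ blue for all $v\in D$. The factors on generators that avoid $D$ cancel.

Let $\widetilde D$ be a copy of $D$, and write $\widetilde A$ for the set $A$ with its nodes in $D$ replaced by their copies. For a fixed coloring the restricted sum is described by the matrix $\Psi$ with

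$$U=V\cup\widetilde D,\qquad U_1=S_1,\qquad U_2=\widetilde S_2.$$

The hyperedges are $C$ and $\widetilde C$ for each generator $C$ meeting $D$. Their arrays are independent, since the coloring makes them use disjoint entries of $M_C$.

Put $T=(\Gamma(D)\cup S_1\cup S_2)\setminus D$. Then $r(U)r(I)=r(V)^2/r(T)$. Allowing for the normalization of the inner products, (A.2) gives

$$\mathbb E\|Q_D\|\le4^{|D|}\,\varepsilon\left(\frac{\Lambda\,r(S_1)\,r(S_2)}{\sigma\,r(T)}\right)^{1/2}.\tag{A.3}$$

*Step 2: the last factor is at most one.* Suppose instead that some cut $(L_1,K,L_2)$ has

$$r(K)\,r(T)<\Lambda\,r(S_1)\,r(S_2).\tag{A.4}$$

Let $Y_1=D\cap L_1$, and let $Y_2$ be the set of nodes of $D$ whose copies lie in $L_2$. Put $E_i=(S_i\cup\Gamma(Y_i))\setminus Y_i$. The definition of a cut gives $E_1\subseteq L_1\cup K$ and $\widetilde E_2\subseteq L_2\cup K$. Hence

$$K_0:=(E_1\cap D)\cup(\widetilde E_2\cap\widetilde D)\cup\big((E_1\cap E_2)\setminus D\big)\subseteq K,\qquad T_0:=(E_1\cup E_2)\setminus D\subseteq T.$$

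By (2.2),

$$r(K_0)\,r(T_0)=r(E_1)\,r(E_2)=r(S_1)\,r(S_2)\,\rho(S_1,Y_1)\,\rho(S_2,Y_2).$$

Every node has at least $\Lambda$ states, and $\rho(S_i,Y_i)\ge\Lambda$ unless $Y_i$ is empty. So (A.4) forces $Y_1=Y_2=\varnothing$, $E_i=S_i$, $K=K_0$ and $T=T_0$. It follows that

$$\Gamma(D)\subseteq D\cup S_1\cup S_2,\qquad S_1\setminus(S_2\cup D)\subseteq L_1,\qquad S_2\setminus(S_1\cup D)\subseteq L_2.$$

Moreover $D\setminus S_1\subseteq L_2$, and the copy of $D\setminus S_2$ lies in $L_1$.

A generator meeting $D\setminus S_1$ therefore avoids $L_1$ and lies in $D\cup S_2$. Thus $\Gamma(D\setminus S_1)\setminus S_2\subseteq D\setminus S_2$. If $D\setminus S_1$ is nonempty, the hypothesis on $\rho$ gives

$$r(D\setminus S_2)\ge\Lambda\,r(D\setminus S_1).$$

The same statement holds with the indices exchanged, so both sets are empty and $D\subseteq S_1\cap S_2$.

A generator meeting $D$ now lies in $S_1\cup S_2$. It cannot meet both $S_1\setminus S_2\subseteq L_1$ and $S_2\setminus S_1\subseteq L_2$. Hence $D\subseteq B(S_1,S_2)$, a contradiction.

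Let $\eta$ be the sum of the norms $\|Q_D\|$ over all such triples $(S_1,S_2,D)$. There are at most $4^{2N}$ pairs $(S_1,S_2)$, and $\sum_D4^{|D|}\le5^{2N}$. So (A.3) gives

$$\mathbb E\eta\le20^{2N}\varepsilon\le1/25.\tag{A.5}$$

*Step 3: the remaining terms.* Let $S_1\ne S_2$ have bond $B$, and put $Q=\sum_{\varnothing\ne D\subseteq B}Q_D$ on $F(S_1)\times F(S_2)$. Only the generators meeting $B$ occur in $Q$, and each lies in $S_1$ or in $S_2$. For fixed $x_{S_1\cap S_2}$ and $y_B\ne x_B$, the sum over the other variables is therefore a form of rank at most one. Hence

$$\operatorname{rank}Q\le r(S_1\cap S_2)\,[r(B)-1].$$

Expand $f\in\sum_SF(S)$ into its orthogonal analysis of variance components, and assign each component to a fixed member of $\mathcal S$ containing its variables. This gives $f=\sum_Sf_S$, where $f_S\in F(S)$ depends linearly on $f$ and $\|f_S\|\le\|f\|$.

For each unordered pair, taken in one order, impose $Q(f_{S_1},\cdot)=0$. These conditions define a subspace of codimension at most $\beta(\mathcal S)$. By Hermitian symmetry they also remove the term for the reversed pair. On this subspace

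$$\|\Phi_Mf\|^2\ge(1-\eta)\|f\|^2.\tag{A.6}$$

By (A.5) some $M$ has $\eta<1$, and the lemma follows. □

PROOF OF LEMMA 3.3. We work in the core, where $\rho(C,Y)\ge\Lambda$ for all generators $C$ and nonempty hidden sets $Y$. Let $M$ be generic.

Take a pair of generators $C,C'$, in a fixed order, with nonempty bond $B$. Let $A$ be a matrix with zero diagonal, indexed by the states of $B$ and depending on $x_{(C\cap C')\setminus B}$. It has $r(C\cap C')[r(B)-1]$ free entries. Letting $A$ act on the argument $x_B$, define

$$f_A=\frac{AM_C}{M_C}-\frac{A^{\mathsf T}M_{C'}}{M_{C'}}\in\mathcal U,$$

with entrywise quotients. No other factor involves $x_B$, so summing over $x_B$ gives $\Phi_Mf_A=0$. These are infinitesimal changes of basis, as in the gauge action on tensor networks. We must show that $\sum f_A=0$, with one term for each pair, forces every $A$ to vanish.

Fix a generator $C$, and let $B_1,\ldots,B_t$ be its nonempty bonds, with generators $C_1,\ldots,C_t$. The $B_j$ are disjoint. Put

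$$C_0=C\setminus\bigcup_jB_j,\qquad K_j=(C\cap C_j)\setminus B_j\subseteq C_0.$$

The terms of the relation with denominator $M_C$ have the form $\sum_jA_jM_C/M_C$, where $A_j$ is the matrix of the $j$th pair or its negative transpose.

Fix the variables outside $C$. Each other term becomes a function on some $K_j\cup B_j$, which acts as a diagonal matrix, or a function on $C_0$. Therefore

$$\sum_jA_j'M_C+hM_C=0,\tag{A.7}$$

where $h\in F(C_0)$, and $A_j'$ depends on $x_{K_j}$ and differs from $A_j$ only on the diagonal.

We now construct an auxiliary model on at most $2N$ nodes. Its nodes are those of $C$ together with a copy $B_j^+$ of each $B_j$, and its hidden set is $\bigcup_jB_j$. Its generators are $C$ and the sets $S_j=K_j\cup B_j\cup B_j^+$. Take $\mathcal S=\{C_0,S_1,\ldots,S_t\}$.

The inequality $\rho(C_j,B_j)\ge\Lambda$ in the core says that $r(C\setminus C_j)\ge\Lambda r(B_j)$. In particular $r(S_j)\le r(C)\le R$. For a nonempty hidden set $Y$ of the auxiliary model,

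$$\Gamma(Y)\setminus C_0\supseteq Y\cup Y^+,\qquad\Gamma(Y)\setminus S_j\supseteq(C\setminus C_j)\cup(Y\setminus B_j)^+.$$

So $\rho(S,Y)\ge\Lambda$ for all $S\in\mathcal S$. No two members of $\mathcal S$ share a hidden node, and hence $\beta(\mathcal S)=0$.

By Lemma 3.2 the auxiliary map $\Phi$ is injective on $\sum_{S\in\mathcal S}F(S)$, for generic $M_C$ and generic factors $g_j$ on the $S_j$. Regard $g_j$ as an invertible matrix, with rows indexed by $x_{B_j^+}$ and columns by $x_{B_j}$, depending on $x_{K_j}$. Applying $g_1\cdots g_t$ to (A.7) shows that $\Phi$ annihilates the function

$$h+\sum_j\frac{g_jA_j'}{g_j},$$

where the quotients are again entrywise. This function is therefore zero.

Only its $j$th term involves $B_j$ or $B_j^+$, so that term is a function $\lambda_j(x_{K_j})$. Thus $g_jA_j'=\lambda_jg_j$, and $A_j'$ is scalar. Since $A_j$ has zero diagonal, $A_j=0$. □

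PROOF OF THEOREM 4.2. (a) The positive conditional probabilities parameterize a submanifold of the hierarchical model of $\mathcal C_{\mathcal G}$. It is enough to show that $\Phi$ is injective on $\mathcal U$ at its generic point. For this it suffices to find one such point $W=\prod_vP_v$ with complex arrays $P_v$ on the families satisfying $\sum_{x_v}P_v=1$.

Each generator is the family of exactly one node. Let $V_0$ be the set of these nodes, and take $P_v=1/r_v$ for $v\notin V_0$. For $v\in V_0$, let $M_v$ be the random array used in Lemma 3.2, let $m_v$ be its mean over $x_v$, and take

$$P_v=1/r_v+t(M_v-m_v).$$

Injectivity is an open condition and is unaffected by rescaling $W$. Letting $t\to\infty$, we need only prove it for the map $\Phi^\circ$ defined by $\prod_{v\in V_0}(M_v-m_v)$.

Expanding the product gives

$$\Phi^\circ=\Phi_M+\sum_{\varnothing\ne A\subseteq V_0}(-1)^{|A|}\Phi^A,$$

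where $\Phi^A$ uses $m_v$ in place of $M_v$ for $v\in A$.

Fix $A$ and a generator $S$. Form a hypergraph from the generators by replacing each $v\in A$, in its own family only, with a new node having $r_v$ states. Take $U_1=\mathcal X$ and $U_2=S$. On $F(S)$ we then have $\Phi^A=r(\mathcal H)^{-1/2}r(A)^{-1}\Psi$. Every hidden node has a child, and so lies in a generator other than its own family. Hence $I$ is empty, and (A.2) gives

$$\mathbb E\|\Phi^A|_{F(S)}\|\le\varepsilon\left(\frac{\Lambda\,r(S)}{\sigma\,r(A)}\right)^{1/2}.$$

Suppose that some cut has $r(K)r(A)<\Lambda r(S)$. The set $Y=(V\cap L_2)\setminus A$ consists of hidden nodes, and

$$(S\cup\Gamma(Y))\setminus Y\subseteq K\cup A.$$

By (i) and (A) or (B), $\rho(S,Y)\ge\Lambda$ unless $Y$ is empty. As in Step 2 above, (2.2) forces $Y$ to be empty and $S$ to be the disjoint union of $K$ and $A$.

Any $v\in A$ then lies in $L_2$, so it is hidden. A generator containing $v$, other than its own family, gives a hyperedge that meets $L_2$. That generator therefore lies in $K\cup A=S$, and equals $S$. So $v$ belongs to at most two generators, contrary to (ii).

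Each of the expected norms is thus at most $\varepsilon$. The sum $\eta'$ of these norms over $A$ and $S$ has expectation at most $4^N\varepsilon$. By (A.5), some $M$ has $\eta+\eta'<1/4$. All bonds are empty, so (A.6) holds throughout $\mathcal U$, and

$$\|\Phi^\circ f\|\ge\big(\sqrt{1-\eta}-\eta'\big)\|f\|\ge\tfrac12\|f\|.$$

(b) Let every node have $\kappa$ states and every nonroot family have $w$ nodes. The generators are the nonroot families and any isolated manifest nodes.

Suppose that $(C,Y)$ is a bottleneck. Since $Y$ has a manifest descendant, $\Gamma(Y)\ne Y$, so $C$ is not an isolated node. The conditional probabilities of $C$ and of the families meeting $Y$ affect the manifest margin only through a table with $\kappa^w\rho(C,Y)$ entries. If two nonroot families are involved, they have $2\kappa^{w-1}(\kappa-1)>\kappa^w$ free parameters. Otherwise $\Gamma(Y)=C$, and the table has at most $\kappa^{w-1}$ entries, fewer than the free parameters of $C$ alone. In both cases $\delta(\mathcal G)>0$.

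Suppose finally that (i) holds and (ii) fails. Some hidden node $v$ then lies in exactly two generators. Let $g$ be a $\kappa\times\kappa$ matrix near the identity with column sums one.

If $v$ is not a root, it has exactly one child $c$. Replace $P_v$ by $gP_v$ and $P_c$ by $P_cg^{-1}$, with $g$ acting on the argument $x_v$.

If $v$ is a root with distribution $\pi$, it has exactly two children $c,c'$. Replace $\pi$, $P_c$ and $P_{c'}$ by

$$g\pi,\qquad P_cg^{-1},\qquad P_{c'}\operatorname{diag}(\pi)\,g^{\mathsf T}\operatorname{diag}(g\pi)^{-1}.$$

In each case the new arrays are conditional probability tables, and the sum over $x_v$ is unchanged. Varying $g$ gives a continuum of parameter values with the same manifest margin, so $\delta(\mathcal G)>0$. □
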